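# Local Minima and Convergence Rates of the Quantile Martingale Difference Divergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantile martingale difference divergence (QMDD) estimator reduces dimension by searching for directions to discard. Its criterion is nonconvex and is minimized by local search, but its theory covers only the global minimizer. We ask whether the criterion has spurious local minima. Suppose that the irrelevant predictors are independent of the response and the relevant predictors, and are elliptical with a characteristic function whose modulus has no flat piece. We show that the population criterion has no spurious local minimum, for every law of the response and the relevant predictors, if and only if this modulus decreases along rays. For normal irrelevant predictors, under smoothness and identification conditions and with at least five directions discarded, we prove that all local minimizers of the unsmoothed sample criterion converge at rate $n^{-1/(2\kappa)}$, for an explicit integer $\kappa$. The rate is exact for the global minimizer at the true dimension. Since $\kappa\ge2$ whenever the structural dimension exceeds one, the estimator is then not root-$n$ consistent.

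*Key words and phrases:* Central quantile subspace, Higher-order identification, Nonconvex optimization, Strict saddle.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $B^\top X$ that retain its information about a response $Y$ (Li 1991). Versions for conditional quantiles were developed by Kong & Xia (2014) and Luo et al. (2014). Distance-based criteria are attractive here because they need no bandwidth. Sheng & Yin (2016) maximize the distance covariance between $Y$ and the retained predictors. Lee & Hilafu (2022) take the opposite route and minimize the QMDD between $Y$ and the *discarded* predictors.

Lee & Hilafu prove that the global minimizer is consistent, without a rate, and compute their estimate with a first-order solver. Guarantees for related distance criteria give convergence to a stationary point, or to the optimum from a good starting value (Wu & Chen 2021, Huang et al. 2024). They do not say what the other local optima look like.

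The closest global result we know is that of Bietti et al. (2023). For standard normal predictors, they show that the population least squares criterion, with the link function profiled out, has no bad local minimum. Its saddle points can be degenerate, and its sample version requires nonparametric regression. In non-Gaussian component analysis, Goyal & Shetty (2019) find uninformative directions by descending an entropy, an idea related to ours. Mei et al. (2018) transfer population landscapes to samples, for smooth losses with nondegenerate critical points. Neither requirement holds for QMDD, whose sample criterion has on the order of $n^2$ kinks.

In this paper, we ask whether the QMDD criterion has spurious local minima and how accurate its local minimizers are. We keep $p$ fixed and assume that the irrelevant predictors are independent of the response and the relevant predictors. There are three answers.

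1. For elliptical irrelevant predictors satisfying Condition 2, we characterize when the population criterion has no spurious local minimum in any model (Theorem 1). The link and the law of the relevant predictors are arbitrary. When the characterization holds, twice differentiable saddle points are strict, with an explicit curvature bound.
2. For normal irrelevant predictors, under Condition 3 and with at least five directions discarded, *every* local minimizer of the sample criterion is consistent, at a common rate (Theorem 2). No smoothing or preliminary estimator is needed.
3. Under Condition 3, this rate is exact for the global minimizer at the true dimension. It is $n^{-1/4}$ or slower whenever there is more than one index (Theorem 3).

Section 2 recalls the criterion. Sections 3 and 4 treat its population and sample versions, Section 5 gives examples, and Section 6 concludes. The proofs are in the supplementary material that follows the references.

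We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\succeq$ for the Loewner order. The characteristic function of a random vector or signed measure $\nu$ is $\varphi_\nu$. The Grassmann manifold $\mathrm{Gr}(m,p)$ is represented by $p\times m$ matrices with $\beta^\top\beta=I_m$. Its tangent vectors are the matrices $\dot\beta$ with $\beta^\top\dot\beta=0$, with the Frobenius norm. Positive constants $c,C$ may change from line to line.

## 2. Review of QMDD

Let $\mathbb E\|X\|^2<\infty$, and let $Y$ have a continuous distribution function $F$ with $\tau$-th quantile $y_\tau$, where $0<\tau<1$. Put $Z=\mathbf 1(Y\le y_\tau)-\tau$. For an iid sample, let $\widehat y_\tau$ be the $\lceil n\tau\rceil$-th smallest response and $\widehat Z_j=\mathbf 1(Y_j\le\widehat y_\tau)-\tau$. The criteria of Lee & Hilafu (2022) are

$$G(\beta)=-\mathbb E\{ZZ'\|\beta^\top(X-X')\|\},\qquad \widehat G(\beta)=-\frac1{n^2}\sum_{j,k}\widehat Z_j\widehat Z_k\|\beta^\top(X_j-X_k)\|,$$

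where primes denote an independent copy. They are minimized over $\mathrm{Gr}(m,p)$, where $m$ is the number of discarded directions.

For $x\in\mathbb R^m$ we have $\|x\|=\int(1-\cos t^\top x)w(t)\,dt$, where $w(t)$ is a constant multiple of $\|t\|^{-m-1}$ (Székely et al. 2007). Hence, as in Shao & Zhang (2014),

$$G(\beta)=\int_{\mathbb R^m}\big|\mathbb E(Ze^{it^\top\beta^\top X})\big|^2w(t)\,dt. \tag{2.1}$$

## 3. The Population Criterion

**Condition 1.** There is an orthogonal matrix $(B,B_0)$ such that $V=B_0^\top X\in\mathbb R^q$ is independent of $(U,Y)$, where $U=B^\top X\in\mathbb R^d$ and $d,q\ge1$.

Consider a location model $Y=g(U)+\varepsilon$, with $\varepsilon$ independent of $X$ and $d$ minimal. There $\mathrm{span}(B)$ is the central quantile subspace, and our condition is Condition 1 of Lee & Hilafu. Outside such models, our target is simply $\mathrm{span}(B)$.

Write $A=B^\top\beta$, $M=B_0^\top\beta$ and $\chi(a)=\mathbb E(Ze^{ia^\top U})$. Then (2.1) becomes

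$$G(\beta)=\int|\chi(At)|^2\,|\varphi_V(Mt)|^2\,w(t)\,dt. \tag{3.2}$$

Since $\chi(0)=0$, the minimum of $G$ is zero whenever $m\le q$.

**Definition 1.** For $m\le q$, a local minimizer $\beta$ of $G$ on $\mathrm{Gr}(m,p)$ is *spurious* if $G(\beta)>0$.

**Condition 2.** $|\varphi_V(b)|^2=\psi(b^\top\Sigma b)$ for a positive definite $\Sigma$ and a function $\psi$ that is constant on no interval.

This covers nondegenerate normal scale mixtures and nondegenerate elliptical laws with an exponential moment, because $\psi$ is then analytic on $(0,\infty)$.

**Theorem 1.** *Fix a law of $V$ satisfying Condition 2, and let $1\le m\le q$.*

1. *If $\psi$ is nonincreasing, then $G$ has no spurious local minimizer in any model satisfying Condition 1. Moreover, at every critical point $\beta$ where $G$ is positive and twice differentiable, the Hessian has an eigenvalue at most $-G(\beta)/d$.*
2. *Otherwise, there is a model satisfying Condition 1, with $d=m$ and $U\sim N(0,I_d)$, in which $G$ vanishes only on subspaces of $\mathrm{span}(B_0)$ and yet has a spurious local minimizer. The model can be chosen to put this minimizer arbitrarily close to $\mathrm{span}(B)$.*

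In the second case, local search can end by discarding almost exactly the directions it should keep.

**Remark 1.** Part 1 does not follow from a data-processing inequality. Let $X\sim N(0,I_4)$ and $\mathbb E(Z\mid X)=c\sin(x_1)(1-\epsilon\cos x_2)$. On the coordinate planes $(e_1,e_2)$ and $(e_1,e_3)$, the integrands of (2.1) differ only by the factors $(1-\epsilon e^{-1/2}\cosh t_2)^2$ and $(1-\epsilon e^{-1/2})^2$. For small $\epsilon>0$, replacing the relevant variable $x_2$ by pure noise therefore *increases* $G$. Our proof dilutes all relevant directions by the same factor and uses the homogeneity of the distance.

With a single index, ellipticity can be replaced by a mixture condition. It covers, for example, independent gamma or Laplace coordinates of $V$.

**Proposition 1.** *Assume Condition 1 with $d=1$. If $V-V'$ is a mixture of centered normal laws with arbitrary covariance matrices, then $G$ has no spurious local minimizer for any $m\le q$.*

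## 4. The Sample Criterion

### 4.1 Order of Identification

**Definition 2.** Suppose $U$ has all moments, and let $T_j(a)=\mathbb E\{Z(a^\top U)^j\}$. The *order of identification* $\kappa$ is the least $k$ such that $T_1,\dots,T_k$ have no common zero on the unit sphere of $\mathbb R^d$.

Since $T_1$ is linear, $\kappa=1$ if and only if $d=1$ and $\mathbb E(ZU)\ne0$.

If $\kappa<\infty$, then $\chi$ has a nonzero Taylor coefficient along every line through the origin. By (3.2), for every $m$,

$$G(\beta)=0\iff B^\top\beta=0. \tag{4.3}$$

Conversely, suppose $U$ has an exponential moment and $\kappa=\infty$. By compactness and analyticity, $\chi$ vanishes on a line $\mathbb Ra$, so $G$ vanishes on all subspaces of $\mathrm{span}(Ba,B_0)$. For such $U$, finiteness of $\kappa$ is thus equivalent to the uniqueness assumption of Lee & Hilafu.

**Condition 3.** (C1) $V$ is normal with nonsingular covariance matrix $\Sigma$.

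(C2) Given $Y\le y_\tau$, and also given $Y>y_\tau$, the vector $U$ has a positive density in the Schwartz class. For some $\delta>0$, $\mathbb E(\|U\|^2\mid Y)$ is bounded on $\{|F(Y)-\tau|\le\delta\}$.

(C3) $\kappa<\infty$.

For instance, (C1) and (C2) hold if $X$ is standard normal and $Y$ is a polynomial in $U$ plus independent normal noise.

### 4.2 Local Minimizers and Their Rate

Let $\mathcal M_n$ be the set of all local minimizers of $\widehat G$ on $\mathrm{Gr}(m,p)$, strict or not. We measure error by $\|B^\top\beta\|$. For $m=q$, this equals the distance $\mathcal D(\beta,B_0)$ of Lee & Hilafu.

**Theorem 2.** *Assume Conditions 1 and 3, and let $5\le m\le q$. Then*

$$\sup_{\beta\in\mathcal M_n}\|B^\top\beta\|=O_p(n^{-1/(2\kappa)}),\qquad \sup_{\beta\in\mathcal M_n}|\widehat G(\beta)|=O_p(n^{-1}).$$

*If also $m=q$ and $\kappa=1$, then $\mathcal M_n$ consists of exactly one subspace with probability tending to one.*

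**Theorem 3.** *Assume Conditions 1 and 3, let $m=q\ge1$, and let $\widehat\beta$ be a global minimizer of $\widehat G$. Then $\|B^\top\widehat\beta\|=O_p(n^{-1/(2\kappa)})$, and for some $c>0$,*

$$\liminf_{n\to\infty}P\big(\|B^\top\widehat\beta\|\ge cn^{-1/(2\kappa)}\big)>0.$$

*In particular, $\widehat\beta$ is root-$n$ consistent if and only if $d=1$ and $\mathbb E(ZU)\ne0$.*

**Remark 2.** Uniform convergence of $\widehat G$ and its gradient is not enough for Theorem 2, because a kink near a population saddle could create a local minimum. We show that, with probability tending to one, no local minimizer in that region lies on or very near a kink.

**Remark 3.** Rates of the form $n^{-1/(2\kappa)}$ are familiar from singular parametric models (Rotnitzky et al. 2000, Dovonon & Renault 2013). For QMDD the singularity is the rule: under Conditions 1 and 3, it occurs in every model with $d\ge2$.

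### 4.3 Dimension Selection

Global optimization is not needed to select $d$ either. For $k=0,\dots,p-1$, let $\widehat\beta_k$ be any local minimizer of $\widehat G$ on $\mathrm{Gr}(p-k,p)$. Let $\widehat d$ be the least $k$ with $n\widehat G(\widehat\beta_k)\le\lambda_n$, or $p$ if there is none.

**Corollary 1.** *Assume Conditions 1 and 3 with $q\ge5$. If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $P(\widehat d=d)\to1$.*

## 5. Examples

In the first two examples, $X$ and $\varepsilon$ are independent and standard normal.

**Example 1.** Let $Y=3x_1+x_2+\varepsilon$ and $p=10$, one of the designs of Lee & Hilafu. Here $\mathbb E(Z\mid U)$ is strictly monotone, so $\kappa=1$. With $m=9$, the sample criterion has a single local minimizer with probability tending to one, and it is root-$n$ consistent.

**Example 2.** Let $Y=x_1+x_2^2+\varepsilon$, $p\ge7$ and $m=p-2$. Monotonicity and symmetry give $\mathbb E(Zx_1)<0$, $\mathbb E(Zx_2)=0$ and $\mathbb E(Zx_2^2)<0$, so $\kappa=2$. All local minimizers converge at rate $n^{-1/4}$, and the global one is no faster. The loss is due to the criterion. Indeed, $\mathbb E(ZX)$ and the columns of $\mathbb E(ZXX^\top)$ span the target and are estimable at rate $n^{-1/2}$.

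**Example 3.** If $V$ is multivariate $t$ with finite variance, then $\psi$ is decreasing and part 1 of Theorem 1 applies. If $V$ is uniform on a ball, then $\psi$ has isolated zeros and part 2 applies.

## 6. Conclusion

Minimizing QMDD over the discarded directions has a benefit and a cost. Under our conditions it has no spurious local minima, but with several indices it loses the parametric rate. We do not know whether Theorem 2 holds for $m\le4$; the restriction comes from a union bound over pairs of observations. Growing $p$ and iteration counts for particular solvers are also not addressed.

## Supplementary Material

### S1. Proofs for Section 3

**Proof of Theorem 1, part 1.** The function $\psi$ is continuously differentiable on $(0,\infty)$, because $V$ has a first moment. Formula (3.2) holds for all $p\times m$ matrices, and $G(s\beta)=sG(\beta)$ for $s>0$. Fix $\beta$ with $G(\beta)>0$, and let $r=\operatorname{rank}M$.

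*Case 1: $\mathrm{span}(M)$ is not invariant under $\Sigma$.* Write $M=Q_0S$, with $Q_0^\top Q_0=I_r$ and $S$ of rank $r$. Let $Q_s$ follow the subspace flow of Oja (1989),

$$\dot Q_s=(I-Q_sQ_s^\top)\Sigma Q_s.$$

This flow preserves orthonormality, so $\beta_s=BA+B_0Q_sS$ has orthonormal columns. The argument of $\psi$ in (3.2) is $\omega_s(t)=t^\top S^\top Q_s^\top\Sigma Q_sSt$, and

$$\dot\omega_s(t)=2\|(I-Q_sQ_s^\top)\Sigma Q_sSt\|^2\ge0.$$

By non-invariance, $\dot\omega_0(t)>0$ for almost every $t$.

Choose a ball on which $\chi(At)\ne0$. Its image under $\omega_0$ contains an interval, so $\psi'(\omega_0(t))<0$ on a nonempty open subset of the ball. Fatou's lemma gives $\liminf_{s\downarrow0}\{G(\beta)-G(\beta_s)\}/s>0$. Thus $\beta$ is neither a local minimizer nor a critical point.

*Case 2: $\mathrm{span}(M)$ is invariant under $\Sigma$.* After rotating the columns of $\beta$, we may write $M=(QS,0)$. Here $S$ is an invertible $r\times r$ matrix, $Q^\top Q=I_r$, and $\Sigma Q=Q\Lambda$ with $\Lambda$ diagonal and its entries in decreasing order. Empty blocks are omitted. Since $m\le q$, there is a $q\times(m-r)$ matrix $J$ with orthonormal columns and $Q^\top J=0$.

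Let $\Gamma_s$ be the lower triangular matrix with positive diagonal such that

$$\Gamma_s^\top\Gamma_s=I_r+s^2(SS^\top)^{-1}.$$

It is a smooth function of $s^2$, $\Gamma_0=I_r$, and $\Gamma_s^{-1}$ is a contraction. If $P_j$ projects onto the first $j$ coordinates, triangularity gives

$$\|P_jx\|=\|P_j\Gamma_s^{-1}P_j\Gamma_sx\|\le\|P_j\Gamma_sx\|.$$

As $\Lambda$ is a nonnegative combination of the $P_j$, it follows that $\Gamma_s^\top\Lambda\Gamma_s\succeq\Lambda$. Since $Q^\top\Sigma J=0$, the matrix $M_s=(Q\Gamma_sS,\ sJ)$ satisfies

$$M_s^\top M_s=M^\top M+s^2I_m,\qquad M_s^\top\Sigma M_s\succeq M^\top\Sigma M.$$

Hence $\beta_s=(1+s^2)^{-1/2}(BA+B_0M_s)$ has orthonormal columns. Homogeneity of $G$ and monotonicity of $\psi$ give

$$G(\beta_s)\le(1+s^2)^{-1/2}G(\beta). \tag{S.1}$$

So $\beta$ is not a local minimizer.

If $r=m$, the curve is smooth in $s^2$, and (S.1) shows that $\beta$ is not critical. If $r<m$, its initial velocity $B_0(0,J)$ is a tangent vector of squared norm $m-r$. This number is at most $d$, since $A$ is injective on $\ker M$. At a twice differentiable critical point, (S.1) bounds the Hessian form at this vector by $-G(\beta)$. This proves the eigenvalue bound. ∎

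**Proof of Theorem 1, part 2.** There are $s_1<s_2$ with $\psi(s_1)<\psi(s_2)\le1$. As $\psi(0)=1$, there is also $s_0\in(0,s_1)$ with $\psi(s_0)>\psi(s_1)$. Let $\mathcal W$ be the compact set of $q\times m$ matrices $W$ whose columns satisfy $s_0\le W_j^\top\Sigma W_j\le s_2$. Define

$$\Psi(W)=\sum_{j=1}^m4^{-j}\psi(W_j^\top\Sigma W_j).$$

Its minimum over $\mathcal W$ is strictly below its minimum over the boundary of $\mathcal W$.

Let $U\sim N(0,I_m)$, $\epsilon=\min(\tau,1-\tau)/2$ and $h(u)=\epsilon\sum_j2^{-j}\sin(\lambda u_j)$. Set $Y=\varepsilon-\Phi^{-1}\{\tau+h(U)\}$, where $\varepsilon$ is an independent standard normal variable with distribution function $\Phi$. Then $y_\tau=0$, $\mathbb E(Z\mid U)=h(U)$, and

$$\chi(u)=\frac{i\epsilon}2\sum_j2^{-j}\big(e^{-\|u-\lambda e_j\|^2/2}-e^{-\|u+\lambda e_j\|^2/2}\big).$$

Up to a nonvanishing factor, this is $\sum_j2^{-j}\sinh(\lambda u_j)$. It vanishes identically on no line through the origin, because a nonempty signed sum of distinct powers of two is nonzero. Hence (4.3) holds.

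Consider the subspace spanned by $B+\lambda^{-1}B_0W$. Substituting $u=At$ in (3.2) gives, uniformly on $\mathcal W$ as $\lambda\to\infty$,

$$G=\{1+O(\lambda^{-2})\}\int|\chi(u)|^2\,\psi(\lambda^{-2}u^\top W^\top\Sigma Wu)\,w(u)\,du.$$

On $\|u\|\le\lambda/2$ we have $|\chi(u)|\le C\lambda e^{-\lambda^2/8}\|u\|$, so this region contributes an exponentially small amount. Elsewhere $\lambda^{m+1}w$ is bounded, and products of two distinct Gaussian bumps have exponentially small integrals. In each squared bump, substitute $u=\pm\lambda e_j+v$ and use dominated convergence. This shows that $\lambda^{m+1}G\to c\Psi$ uniformly on $\mathcal W$.

For large $\lambda$, $G$ therefore attains its minimum over $\mathcal W$ in the interior. Since $W$ is a coordinate system on $\mathrm{Gr}(m,p)$, this point is a local minimizer. It lies within $O(1/\lambda)$ of $\mathrm{span}(B)$ and is spurious by (4.3). ∎

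**Proof of Proposition 1.** Suppose $G(\beta)>0$. After rotating its columns, $\beta$ has the form $\beta_a=(aB+bB_0v,\ B_0J)$, where $0<a\le1$, $b=(1-a^2)^{1/2}$, and $(v,J)$ has orthonormal columns. When $a=1$, such a $v$ exists because $m\le q$. It suffices to show that $G(\beta_a)/a$ is nondecreasing in $a$. Substituting $t=(s,u)/a$ gives

$$G(\beta_a)/a=\int|\chi(s)|^2\,|\varphi_V\{(bsv+Ju)/a\}|^2\,w(s,u)\,ds\,du.$$

The weight $w$ is a positive mixture of the functions $e^{-\lambda(s^2+\|u\|^2)}$. By assumption, $|\varphi_V(x)|^2$ is a mixture of functions $e^{-x^\top\Omega x}$ with $\Omega\succeq0$. For fixed $(\lambda,\Omega,s)$, the integral over $u$ is a factor free of $a$ times

$$\det(\lambda I+a^{-2}J^\top\Omega J)^{-1/2}\exp\Big[-s^2\min_x\big\{\lambda b^2\|x\|^2+(b/a)^2(v+Jx)^\top\Omega(v+Jx)\big\}\Big].$$

Both factors are nondecreasing in $a$. ∎

### S2. Preliminaries for Section 4

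Assume Conditions 1 and 3 from now on. By translation invariance, take $\mathbb EV=0$. We use the following published facts.

**(F1)** For a class with polynomial uniform covering numbers and envelope $H\in L^2$, $\mathbb E\sup|P_n-P|\le C\|H\|_2n^{-1/2}$ (van der Vaart & Wellner 1996, Theorem 2.14.1). For such a class of two-variable kernels, the degenerate second-order Hoeffding term is uniformly $O_p(n^{-1})$ (Sherman 1994). Semialgebraic families are VC-subgraph classes and so have these covering numbers.

**(F2)** For VC-subgraph classes of bounded index, with bounded second moments and kernels bounded by $b_n\le n$, second-order U-statistics deviate from their means uniformly by $O_p\{(\log n/n)^{1/2}+b_n\log n/n\}$. This is Proposition 2.1 of Giné & Guillou (2001), applied to Hoeffding's representation of a U-statistic as an average of iid means.

**(F3)** For a random vector $S\in\mathbb R^N$, $\sup_aP(\|S-a\|\le\lambda)\le C_N\lambda^N\int_{\|u\|\le1/\lambda}|\varphi_S(u)|\,du$ (Esseen 1966).

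**(F4)** The part of a $k$-dimensional polynomial graph inside a ball of radius $R$ can be covered by $C(R/\epsilon)^k$ balls of radius $\epsilon\le R$. The constant depends only on the degree and the ambient dimension (Yomdin & Comte 2004, Chapter 5).

Let $N=m(p-m)$. For an orthogonal matrix $(\gamma_0,\gamma_1)$, we use the chart

$$\beta(z)=(\gamma_0+\gamma_1z)(I+z^\top z)^{-1/2},\qquad z\in\mathbb R^{(p-m)\times m}\cong\mathbb R^N.$$

The unit balls of finitely many charts cover $\mathrm{Gr}(m,p)$, so we work in one chart. The symbol $\nabla$ refers to $z$, and uniform bounds are over $\|z\|\le2$.

Put $k_z(x)=\|\beta(z)^\top x\|$ and $\rho_z(x)=k_z(x)/\|x\|$. Where $k_z(x)=0$, set $\nabla k_z(x)=0$. Then

$$\|\nabla k_z(x)\|\le C\|x\|,\qquad\|\nabla^2k_z(x)\|\le C\|x\|/\rho_z(x).$$

Gradients of sums and integrals of $k_z$ are taken termwise. With this convention, the fundamental theorem of calculus holds along segments.

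Define the signed measures $\mu=\mathbb E(Z\delta_X)$, $\mu_n=n^{-1}\sum_j\widehat Z_j\delta_{X_j}$ and $\nu_n=\mu_n-\mu$. The total mass of $\mu$ is zero, and that of $\nu_n$ lies in $[0,1/n]$. Write $[\nu,\nu']_\beta=-\iint\|\beta^\top(x-x')\|\,\nu(dx)\nu'(dx')$. Then

$$\widehat G=G+2L_n+R_n,\qquad L_n=[\mu,\nu_n],\qquad R_n=[\nu_n,\nu_n].$$

We also put $\ell_\beta(x)=[\mu,\delta_x]_\beta$. As in (2.1),

$$[\mu,\nu]_\beta=\int\mathrm{Re}\{\varphi_\mu(\beta t)\overline{\varphi_\nu(\beta t)}\}\,w(t)\,dt. \tag{S.2}$$

**Lemma 1.** *For every $m$:*

*(a) $\varphi_{\nu_n}$ and its first two derivatives are bounded by $O_p(n^{-1/2})(1+\|u\|)^2$, uniformly in $u$.*

*(b) $G$ is infinitely differentiable, and $\|L_n\|_{C^2}=O_p(n^{-1/2})$.*

*(c) $\sup(|R_n|+\|\nabla R_n\|)=O_p(n^{-1})$.*

*(d) $\sup_{\mathcal M_n}\|\nabla G+2\nabla L_n\|=O_p(n^{-1})$.*

*Proof.* Let $Z^y=\mathbf 1(Y\le y)-\tau$ and $\mu^y=\mathbb E(Z^y\delta_X)$. Split $\nu_n$ into $\nu'=\mu_n-\mu^{\widehat y_\tau}$ and $\nu''=\mu^{\widehat y_\tau}-\mu$. Since $F(\widehat y_\tau)-\tau=O_p(n^{-1/2})$, (C2) gives

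$$\int(1+\|x\|^2)\,d|\nu''|=O_p(n^{-1/2}). \tag{S.3}$$

(a) Consider the functions $Z^yX^\alpha e^{iu^\top X}$ with $y\in\mathbb R$, $|\alpha|\le2$ and $\|u\|\le R$. They are Lipschitz in $u$, and they satisfy (F1) with envelope $CR(1+\|X\|^3)$, uniformly in $R\ge1$. Summing over dyadic $R$ with weights $R^{-2}$ handles $\nu'$, and (S.3) handles $\nu''$.

(b) The function $\varphi_\mu$ is Schwartz. Both $|\varphi_\mu|^2$ and $\mathrm{Re}(\varphi_\mu\overline{\varphi_{\nu_n}})$ are even and vanish at zero. Evaluated at $\beta(z)t$, they and their $z$-derivatives are therefore $O(\|t\|^2)$ near zero and rapidly decreasing at infinity. For the second function, up to order two, the constants are $O_p(n^{-1/2})$ by (a). Now differentiate (S.2).

(c) The kernels $k_z$ and $\nabla k_z$, multiplied by the two factors $Z^y$, form semialgebraic families with envelope $C(\|x\|+\|x'\|)$. Their integrals against $\nu'\otimes\nu'$ are degenerate Hoeffding terms plus a diagonal part, so they are uniformly $O_p(n^{-1})$. Their integrals against $\nu'(dx)$ alone are $O_p(n^{-1/2})(1+\|x'\|)$ uniformly, by (F1) with $x'$ as an extra parameter. With (S.3), this bounds the terms involving $\nu''$.

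(d) Almost surely, no hyperplane contains more than $p$ of the $X_j$. At any $z$, the terms of $\widehat G$ with $k_z(X_j-X_k)=0$ thus have total Lipschitz constant at most $Cn^{-2}\sum_j\|X_j\|=O_p(n^{-1})$. The other terms are differentiable at $z$, with total gradient $\nabla\widehat G$. At a local minimizer, $\|\nabla\widehat G\|$ cannot exceed that Lipschitz constant. Apply (c). ∎

### S3. Controlling the Kinks

Set $\eta=1/(4N+4)$, $r_n=n^{-1+\eta}$ and $\varrho_n(z)=\min_{j\ne k}\rho_z(X_j-X_k)$.

**Lemma 2.** *If $m\ge3$, then $\nabla^2\widehat G-\nabla^2G=o_p(1)$ uniformly on $\{z:\varrho_n(z)>r_n/2\}$.*

*Proof.* The vector $\Delta=X-X'$ has a Schwartz density and $m\ge3$. Hence $\sup_z\mathbb E\|\nabla^2k_z(\Delta)\|^2<\infty$ and $\sup_zP\{\rho_z(\Delta)\le r_n\}\to0$. Along a fixed segment of values of $z$, $k_z(\Delta)$ almost surely never vanishes. Fubini's theorem and uniform integrability then give $\nabla^2G=-\mathbb E\{ZZ'\nabla^2k_z(\Delta)\}$.

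Apply (F2), with $b_n=Cn^{1-\eta/2}$, to the entries of

$$-Z^y(Z^y)'\,\nabla^2k_z(\Delta)\,\mathbf 1\{\rho_z(\Delta)>r_n/2,\ \|\Delta\|\le n^{\eta/2}\}.$$

Their U-statistics are uniformly within $o_p(1)$ of their means. By the Cauchy–Schwarz inequality, the means converge uniformly to $\nabla^2G$ as $n\to\infty$ and $F(y)\to\tau$. Since $X$ has all moments, $\max\|X_j-X_k\|\le n^{\eta/2}$ with probability tending to one. On the stated set, the U-statistic at $y=\widehat y_\tau$ is then $n(n-1)^{-1}\nabla^2\widehat G$. ∎

**Lemma 3.** *Let $5\le m\le q$, and let $\mathcal K$ be a compact subset of $\{\|z\|\le1\}$. Suppose that $G>0$ on $\mathcal K$, or that $m=q$ and $\kappa=1$. With probability tending to one, $\varrho_n>r_n$ on $\mathcal M_n\cap\mathcal K$.*

*Proof. Step 1: the gradient noise has full rank.* We claim that on $\mathcal K$, the derivative of $\ell_\beta(x)$ along any tangent vector $\dot\beta\ne0$ is a nonconstant function of $x$. This derivative is

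$$-\int\frac{(x-x')^\top\dot\beta\,\beta^\top(x-x')}{\|\beta^\top(x-x')\|}\,\mu(dx'). \tag{S.4}$$

Let $\pi(\xi)=-\int\|\xi-\beta^\top x'\|\mu(dx')$. Choose $e\perp\mathrm{span}(\beta)$ such that $b=\dot\beta^\top e$ is a unit vector. Replacing $x$ by $x+e$ changes (S.4) by the derivative of $\pi$ at $\beta^\top x$ in direction $b$.

If (S.4) is constant, it follows that $\pi(\xi+sb)=\pi(\xi)$ for all $s$ and $\xi$. Because $\mu$ has mass zero, the left side tends to $\int b^\top\beta^\top x'\mu(dx')$ as $s\to\infty$. Thus $\pi$ is constant, and $G(\beta)=\int\pi(\beta^\top x)\mu(dx)=0$.

By (4.3), it remains to consider $\kappa=1$ and $\beta=B_0$. There $\dot\beta=Bv^\top$, and (S.4) equals $\mathbb E(ZU)\,\mathbb E\{v^\top(\xi-V)/\|\xi-V\|\}$ with $\xi=B_0^\top x$. This has different limits along $\xi=\pm sv$, which proves the claim.

Given $Y\le y_\tau$, $X$ has a positive density. Also, $\nabla\ell_{\beta(z)}(x)$ is jointly continuous and bounded by $C(1+\|x\|)$. Its covariance matrix given $Y\le y_\tau$ is therefore uniformly positive definite on $\mathcal K$. By continuity, the same holds given $Y\le y_-$, for some $y_-$ with $0<F(y_-)<\tau$. Third moments are bounded, so the corresponding characteristic function has modulus at most $e^{-c\|u\|^2}$ for $\|u\|\le c$, uniformly on $\mathcal K$.

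*Step 2: a small-ball bound.* Fix $j\ne k$. Let $I=\{l\notin\{j,k\}:Y_l\le y_-\}$, and let $\mathcal F$ be generated by $I$ and the observations outside $I$. The event

$$E_n=\big\{nF(y_-)/2\le\#\{l:Y_l\le y_-\}<n\tau\big\}$$

belongs to $\mathcal F$, does not depend on $(j,k)$, and has probability tending to one. On $E_n$, all $\widehat Z_l$ are $\mathcal F$-measurable, and $\widehat Z_l=1-\tau$ for $l\in I$. Given $\mathcal F$, the $X_l$ with $l\in I$ are iid with the law of $X$ given $Y\le y_-$.

Now $\nabla L_n=n^{-1}\sum_l\widehat Z_l\nabla\ell_\beta(X_l)-\nabla G$. So (F3) and Step 1 show that on $E_n$, for each $z\in\mathcal K$ and each constant $C_1$,

$$P\big\{\|\nabla G(z)+2\nabla L_n(z)\|\le C_1n^{-1+2\eta}\mid\mathcal F\big\}\le Cn^{(2\eta-1/2)N}. \tag{S.5}$$

*Step 3: a covering bound.* Put $\Delta=X_j-X_k$ and

$$\mathcal Z=\{z\in\mathcal K:\rho_z(\Delta)\le r_n,\ \|\nabla G(z)\|\le n^{-1/2+\eta}\}.$$

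This set is determined by $\mathcal F$. If it is nonempty and $n$ is large, then $\|\gamma_1^\top\Delta\|\ge\|\Delta\|/3$. Consequently $\mathcal Z$ lies within $5r_n$ of the affine space $\{z:\gamma_0^\top\Delta+z^\top\gamma_1^\top\Delta=0\}$, which has dimension $N-m$.

Fix an integer $s\ge N/\eta$. Divide the part of this affine space with $\|z\|\le2$ into $O(n^\eta)$ cells of diameter at most $n^{-1/s}$. On each cell, $\nabla G$ is within $O(n^{-1})$ of a Taylor polynomial of degree less than $s$. Hence the set

$$\{(z,\sqrt n\,\nabla G(z)):z\in\mathcal Z\}$$

lies within $Cn^{-1/2+\eta}$ of $O(n^\eta)$ polynomial graphs of dimension $N-m$. It also lies in a ball of radius $Cn^\eta$.

By (F4), $\mathcal Z$ has a subset $\mathcal Z^*$ of at most $Cn^{\eta+(N-m)/2}$ points with the following property. For each $z\in\mathcal Z$, some $z^*\in\mathcal Z^*$ satisfies

$$\|z-z^*\|\le Cn^{-1/2+\eta},\qquad\|\nabla G(z)-\nabla G(z^*)\|\le Cn^{-1+\eta}.$$

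The constants do not depend on $\Delta$.

*Step 4: the union bound.* By Lemma 1, with probability tending to one, $\|L_n\|_{C^2}\le n^{-1/2+\eta}/4$ and $\|\nabla G+2\nabla L_n\|\le n^{-1+\eta}$ on $\mathcal M_n$. On this event, any $z\in\mathcal M_n\cap\mathcal K$ with $\rho_z(\Delta)\le r_n$ belongs to $\mathcal Z$. Its neighbor $z^*$ then satisfies the inequality inside (S.5).

Sum (S.5) over $\mathcal Z^*$ and over all pairs $(j,k)$. The failure probability is at most

$$o(1)+Cn^2\,n^{\eta+(N-m)/2}\,n^{(2\eta-1/2)N}=o(1)+Cn^{2-m/2+(2N+1)\eta}.$$

This tends to zero because $m\ge5$ and $(2N+1)\eta<1/2$. ∎

### S4. Behavior Near the Target

Write $\theta=\|B^\top\beta\|$ and $a(\beta)=\max_{j\le\kappa}\max_{\|t\|=1}|T_j(At)|$.

**Lemma 4.** *Let $1\le m\le q$. There is $\theta_0>0$ such that, for $\theta\le\theta_0$,*

$$G(\beta)^{1/2}\asymp a(\beta)\ge c\theta^\kappa,\qquad|\varphi_\mu(\beta t)|\le CG(\beta)^{1/2}\|t\|e^{-c\|t\|^2}. \tag{S.6}$$

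*Moreover, $G$ and $\widehat G$ are uniformly $O_p(n^{-1})$ on $\mathcal M_n\cap\{\theta\le\theta_0\}$.*

*Proof.* Some unit $t$ has $\theta/\sqrt m\le\|At\|\le1$. Definition 2 and homogeneity then give $a(\beta)\ge c\theta^\kappa$. By Taylor's formula,

$$\varphi_\mu(\beta t)=\varphi_V(Mt)\Big\{\sum_{j=1}^\kappa\frac{i^j}{j!}T_j(At)+O(\theta^{\kappa+1}\|t\|^{\kappa+1})\Big\}. \tag{S.7}$$

For small $\theta$, $M^\top M=I-A^\top A\succeq I/2$, so $e^{-C\|t\|^2}\le\varphi_V(Mt)\le e^{-c\|t\|^2}$. All norms are equivalent on the polynomials of degree at most $\kappa$ that vanish at zero. Integrating over $\|t\|\le1$ therefore gives $G^{1/2}\ge ca(\beta)-C\theta^{\kappa+1}\ge c'a(\beta)$. Formula (S.7) also gives $|\varphi_\mu(\beta t)|\le Ca(\beta)\|t\|e^{-c\|t\|^2}$. This proves (S.6).

Let $H=B_0M(M^\top M)^{-1}$. Since $\beta^\top H=I$, the matrix $H-\beta$ is a tangent vector, and it is bounded. Regard $G$ and $L_n$ as functions of full-rank matrices, homogeneous of degree one, and write $\partial_H$ for the derivative along $H$. Lemma 1(d), applied along $H-\beta$, gives at local minimizers

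$$G=\partial_HG+2(\partial_HL_n-L_n)+O_p(n^{-1}). \tag{S.8}$$

As $B^\top H=0$,

$$\partial_H\varphi_\mu(\beta t)=-\varphi_\mu(\beta t)\;t^\top M^\top\Sigma M(M^\top M)^{-1}t.$$

The quadratic form is nonnegative for small $\theta_0$, because $M^\top\Sigma M\succeq cI$ and $(M^\top M)^{-1}=I+O(\theta^2)$. Thus $\partial_HG\le0$.

Put $\nu_n^\circ=\nu_n-\nu_n(\mathbb R^p)\delta_0$. Replacing $\nu_n$ by $\nu_n^\circ$ changes $L_n$ and $\partial_HL_n$ by $O(n^{-1})$. By Lemma 1(a), $\varphi_{\nu_n^\circ}(\beta t)$ and its derivative along $H$ are bounded by $O_p(n^{-1/2})\|t\|(1+\|t\|)^2$. Then (S.2) and (S.6) give, uniformly,

$$|L_n|+|\partial_HL_n|\le O_p(n^{-1/2})G^{1/2}+O_p(n^{-1}).$$

Substituting into (S.8) yields $G=O_p(n^{-1})$. The same bound follows for $L_n$ and, by Lemma 1(c), for $\widehat G$. ∎

### S5. Proofs of the Results in Section 4

**Proof of Theorem 2.** Fix $\epsilon>0$ and let $\mathcal K=\{\|z\|\le1:G\ge\epsilon\}$. Theorem 1 applies with $\psi(s)=e^{-s}$. By compactness, at every point of $\mathcal K$ either $\|\nabla G\|\ge c$ or $\lambda_{\min}(\nabla^2G)\le-c$.

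With probability tending to one, Lemma 1 excludes local minimizers of the first kind. By Lemma 3, any remaining local minimizer in $\mathcal K$ has $\varrho_n>r_n$. Then $\widehat G$ is smooth near it and $\nabla^2\widehat G\succeq0$, which contradicts Lemma 2. Hence $\sup_{\mathcal M_n}G\to^p0$. By (4.3) and compactness, $\sup_{\mathcal M_n}\theta\to^p0$. Both rates now follow from Lemma 4.

Let $m=q$ and $\kappa=1$, and use the chart with $(\gamma_0,\gamma_1)=(B_0,B)$. By (S.6), $\nabla^2G(0)$ is positive definite. So, with probability tending to one, $G+2L_n$ is uniformly strongly convex on a fixed ball containing $\mathcal M_n$. Lemma 1(d) then shows that $\mathcal M_n$ has diameter $O_p(n^{-1})=o_p(r_n)$.

The function $\varrho_n$ is Lipschitz with a nonrandom constant. By Lemma 3, it therefore exceeds $r_n/2$ on the segment joining any two local minimizers. By Lemma 2, $\widehat G$ has a positive definite Hessian on that segment. Its gradient vanishes at both ends, so the ends coincide. ∎

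**Proof of Theorem 3.** Lemma 1 gives $\sup|\widehat G-G|\to^p0$, so $\widehat\beta$ is consistent by (4.3). Lemma 4 gives $G(\widehat\beta)=O_p(n^{-1})$ and the upper bound.

For the lower bound, use the chart with $(\gamma_0,\gamma_1)=(B_0,B)$ and the inner product $\langle f,g\rangle=\mathrm{Re}\int f\bar g\,w$, with norm $\|\cdot\|_w$. Let $\mathcal H$ be the finite-dimensional real space of functions $\varphi_V(t)\sum_{j=1}^\kappa i^jp_j(t)$, where $p_j$ is a real homogeneous polynomial of degree $j$. Define

$$h_\beta(t)=\sqrt n\,\varphi_V(t)\sum_{j=1}^\kappa\frac{i^j}{j!}T_j(At),\qquad \xi_n(t)=\sqrt n\,\varphi_{\nu_n^\circ}(B_0t)=\frac1{\sqrt n}\sum_l\widehat Z_l(e^{it^\top V_l}-1).$$

Let $\zeta_n$ be the orthogonal projection of $\xi_n$ onto $\mathcal H$.

Consider any random sequence $\beta=\beta(z)$ with $G(\beta)=O_p(n^{-1})$. Then $z\to^p0$. By (S.6), (S.7) and Lemma 1(a),

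$$|\sqrt n\,\varphi_\mu(\beta t)-h_\beta(t)|\le o_p(1)\|t\|e^{-c\|t\|^2},\qquad|\sqrt n\,\varphi_{\nu_n^\circ}(\beta t)-\xi_n(t)|\le o_p(1)\|t\|(1+\|t\|)^2.$$

Also $\ell_\beta(0)\to^p\ell_{B_0}(0)=0$, and $n\{R_n(\beta)-R_n(B_0)\}=o_p(1)$ by Lemma 1(c). Since $\widehat G(B_0)=R_n(B_0)$, we obtain

$$n\{\widehat G(\beta)-\widehat G(B_0)\}=\|h_\beta+\zeta_n\|_w^2-\|\zeta_n\|_w^2+o_p(1). \tag{S.9}$$

We next show that $\zeta_n$ has a nondegenerate normal limit. For $0\ne h\in\mathcal H$,

$$\langle h,\zeta_n\rangle=n^{-1/2}\sum_l\widehat Z_lg_h(V_l),\qquad g_h(v)=\langle h,e^{it^\top v}-1\rangle.$$

The function $g_h$ is continuous and $g_h(v)^2\le2\|h\|_w^2\|v\|$. Moreover, $h$ is the Fourier transform of a real Schwartz function $f$ with $\int f=0$. Since $\int g_hf=\|h\|_w^2>0$, the function $g_h$ is not constant.

The $V_l$ are independent of the bounded weights $\widehat Z_l$, which satisfy $|\sum_l\widehat Z_l|\le1$ and $n^{-1}\sum_l\widehat Z_l^2\to\tau(1-\tau)$. Lindeberg's theorem gives a normal limit with variance $\tau(1-\tau)\operatorname{var}g_h(V)>0$, as required.

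By minimality of $\kappa$, there is a unit vector $a_0$ with $T_j(a_0)=0$ for $j<\kappa$ and $T_\kappa(a_0)\ne0$. Take $\beta^*=\beta(n^{-1/(2\kappa)}a_0e_1^\top)$. Then $G(\beta^*)=O(n^{-1})$ by (S.6), and

$$h_{\beta^*}\to h_0,\qquad h_0(t)=\varphi_V(t)\,i^\kappa T_\kappa(a_0)\,t_1^\kappa/\kappa!.$$

Since $\widehat G(\widehat\beta)\le\widehat G(\beta^*)$, (S.9) and the triangle inequality give

$$\|h_{\widehat\beta}-h_0\|_w\le2\|h_0+\zeta_n\|_w+o_p(1).$$

For every $\epsilon>0$, the event $\|h_0+\zeta_n\|_w<\epsilon$ has a positive limiting probability. Take $\epsilon$ small and compare the coefficients of $t_1^\kappa$. With probability bounded away from zero for large $n$,

$$\sqrt n\,|T_\kappa(B^\top\widehat\beta e_1)|\ge|T_\kappa(a_0)|/2.$$

As $|T_\kappa(a)|\le C\|a\|^\kappa$, this is the lower bound. The last assertion follows from the description of $\kappa=1$ in Section 4.1. ∎

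**Proof of Corollary 1.** If $k<d$, every $\beta\in\mathrm{Gr}(p-k,p)$ has $B^\top\beta\ne0$. By (4.3), compactness and uniform convergence, $n\widehat G(\widehat\beta_k)\ge cn>\lambda_n$ with probability tending to one. If $k=d$, Theorem 2 gives $n\widehat G(\widehat\beta_d)=O_p(1)=o_p(\lambda_n)$. ∎
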